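# Entropic Affinities: Optimal Bandwidth Bounds from a Few Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic affinities give each point the Gaussian precision $\beta$ at which its distribution over $N$ neighbors has perplexity $K$, where $1<K<N$. Vladymyrov and Carreira-Perpiñán (2013) bracket $\beta$ using the first, second and last of the sorted distances, but the ratio of their two bounds can be arbitrarily large. We find the narrowest valid bracket for any set of sorted distances that includes the first and the last. We then show that, for every $R>1$, reading $\mathcal O(1+\log(K\log N)/\log R)$ distances at ranks fixed in advance determines $\beta$ within a factor $R$ on every dataset. If $K\ge2$ and $\log R\ge(K\log N)^{-1/12}$, no deterministic method improves on this order, even by choosing the ranks adaptively. For fixed $K\ge2$ and $R>1$, the number of distances needed is $\log\log N/\log R+\mathcal O(1)$.

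---

Graph-based learning methods need a length scale with which to turn distances into affinities. One simple choice is the distance from each point to a neighbor of fixed rank (Zelnik-Manor & Perona, 2005). Hinton & Roweis (2003) instead choose the scale so that the point's distribution over its neighbors has a prescribed entropy, a construction now standard through t-SNE (van der Maaten & Hinton, 2008). If the distances from a query point to its neighbors are $d_1\le\dots\le d_N$, these *entropic affinities* are

$$p_n=\frac{e^{-\beta d_n^2}}{\sum_{m=1}^N e^{-\beta d_m^2}},\qquad n=1,\dots,N,\tag{1}$$

where the precision $\beta=1/2\sigma^2$ is set so that $p$ has entropy $\log K$.

The equation for $\beta$ is solved numerically, and a safeguarded solver needs an interval that contains the root. Vladymyrov & Carreira-Perpiñán (2013, Theorem 1.1) provide one from $d_1$, $d_2$ and $d_N$:

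$$\max\left(\frac{N\log(N/K)}{(N-1)(d_N^2-d_1^2)},\sqrt{\frac{\log(N/K)}{d_N^4-d_1^4}}\right)\le\beta\le\frac{1}{d_2^2-d_1^2}\log\frac{\pi_1(N-1)}{1-\pi_1},\tag{2}$$

where $\pi_1\in[3/4,1]$ depends only on $K$ and $N$. One outlier, or one near tie between the two closest neighbors, makes this interval as wide as we please. They remark that all $N$ distances would give better bounds, but at the price of evaluating the entropy itself.

Later work has described entropic affinities through optimal transport (Van Assel et al., 2023), found the large-sample limit of the bandwidth (Murray & Pickarski, 2024), and studied the monotonicity and geometry of the family (1) (Mattei & Loureiro, 2026). An entropy inequality of Cicalese et al. (2018) can be used to sharpen the constant in the lower bound of (2). We know of no earlier bracket whose ratio is bounded independently of the data.

In this paper we determine how much a few distances reveal about $\beta$. Section 1 gives the optimal bracket for any set of ranks containing $1$ and $N$, and a condition on the ranks that bounds its ratio on all datasets. Section 2 constructs such ranks and computes the bracket. Section 3 gives lower bounds on the number of distances. Throughout, the kernel is Gaussian and the distances can be accessed by rank, as in a sorted neighbor list. Proofs not given in the text are in the supplementary material.

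## 1. Properties of the entropic bandwidth

Fix a real $K$ with $1<K<N$, and let $k=\lceil K\rceil$. The distribution (1) depends only on the numbers $x_n=d_n^2-d_1^2$. We call any vector with $0=x_1\le\dots\le x_N$ a *profile*. Every profile arises from points on a line, with any value of $d_1$. With $Z=\sum_ne^{-\beta x_n}$ and $\bar x=\sum_np_nx_n$, the entropy and the perplexity are

$$H=\log Z+\beta\bar x,\qquad P(\beta;x)=e^H=Ze^{\beta\bar x}.$$

These formulae make sense for any real vector, and differentiation gives

$$\frac{\partial H}{\partial\beta}=-\beta\sum_np_n(x_n-\bar x)^2,\qquad\frac{\partial H}{\partial x_n}=-\beta^2p_n(x_n-\bar x).\tag{3}$$

For a nonzero profile, $P$ therefore decreases strictly from $N$ at $\beta=0$ to the number of zeros of $x$ as $\beta\to\infty$. Define

$$\beta^*(x)=\sup\{\beta\ge0:\ P(\beta;x)\ge K\}.$$

If $x_k>0$, this is the unique root of $P=K$. If $x_k=0$, then $\beta^*(x)=\infty$. In both cases $P(\beta;x)\ge K$ exactly when $\beta\le\beta^*(x)$.

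Our main tool writes the perplexity as a soft count of the neighbors that fall in a window. Let

$$\varphi(u)=(1+u)e^{-u},\qquad\rho(u)=1-\varphi(u).$$

The function $\varphi$ increases on $(-\infty,0]$, has its maximum $\varphi(0)=1$, and is positive and decreasing on $[0,\infty)$.

**Lemma 1.1.** *For every $\beta>0$,*

$$P(\beta;x)=\max_{\mu\in\mathbb R}\sum_{n=1}^N\varphi\big(\beta(x_n-\mu)\big),\tag{4}$$

*and the maximum is attained at $\mu=\bar x$. If $x_k>0$ and $\beta=\beta^*(x)$, the numbers $v_n=\beta(x_n-\bar x)$ satisfy*

$$\sum_n\varphi(v_n)=K,\qquad v_n>\log(n/K).\tag{5}$$

*Moreover, with $\theta=K-k+1\in(0,1]$ and any rank $n>K$,*

$$\frac{\log(n/K)}{x_n}\le\beta^*(x)\le\frac{3\log(2N/\theta)}{x_k}.\tag{6}$$

Now suppose that we know $x_i$ only for the ranks $i$ in a set $I$ that contains $1$ and $N$. A profile is *consistent* if it agrees with $x$ on $I$. Let $a_n$ be the value of $x$ at the largest rank of $I$ not above $n$, and $b_n$ its value at the smallest rank of $I$ not below $n$. Every consistent profile lies between $a$ and $b$. We single out two consistent families, the *steps* $s^\ell$ for $1\le\ell<N$ and the *plateaus* $c^\mu$ for $0\le\mu\le x_N$:

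$$s^\ell_n=\begin{cases}a_n,&n\le\ell,\\ b_n,&n>\ell,\end{cases}\qquad\qquad c^\mu_n=\min\big(\max(\mu,a_n),b_n\big).$$

**Theorem 1.2 (optimal bracket).** *Let $I$ contain $1$ and $N$. Then*

$$\beta_L:=\min_\ell\beta^*(s^\ell)\ \le\ \beta^*(x)\ \le\ \sup_\mu\beta^*(c^\mu)=:\beta_U.\tag{7}$$

*Every closed bracket that depends only on $K$, $N$ and $(d_i)_{i\in I}$, and is valid for all data, contains $[\beta_L,\beta_U]$.*

With $I=\{1,2,N\}$, this is the best possible version of (2). Even that version has unbounded ratio when $2<K<N-1$. The profiles $(0,1,\dots,1,T)$ and $(0,1,T,\dots,T)$ agree on $\{1,2,N\}$, yet by (6) their roots are at least $\log((N-1)/K)$ and $\mathcal O(1/T)$, respectively. A bounded ratio requires other ranks.

For $r>1$, call $I$ *$r$-fine* if it contains $1$, $k$ and $N$, and every two consecutive elements $i<j$ of $I$ satisfy

$$j-1\le ri\quad\text{and}\quad K-i\le r(K-j+1)\qquad\text{if }j\le k,\tag{8}$$

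$$j-1\le K(i/K)^r\qquad\text{if }i\ge k.\tag{9}$$

These conditions always hold when $j=i+1$. They ask for geometric spacing near the ranks $1$ and $K$, and allow doubly exponential spacing far beyond $K$.

**Theorem 1.3 (ratio of the bracket).** *Let $1<K<N$. If $I$ is $r$-fine, then $\beta_U\le r^3\beta_L$ for every profile. For every $R>1$ there is a set $I$, depending only on $K$, $N$ and $R$, such that*

$$|I|\le5+\frac{3\log(2K^3\log N)}{\log R}\qquad\text{and}\qquad\beta_U\le R\,\beta_L\ \text{ for every profile}.\tag{10}$$

Both ends of the bracket are infinite if $x_k=0$, and both are finite otherwise. Taking $R=1+\epsilon$ with $\epsilon\le1$, we get $\beta^*$ to relative accuracy $\epsilon$ from $\mathcal O(\epsilon^{-1}\log(2K\log N))$ distances, however the data are spread.

## 2. Computation of the bounds

### 2.1. Choice of the ranks

With $t$ running over the nonnegative integers, let $I_r$ consist of:

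- the ranks $k-1$, $k$ and $N$;
- the ranks $\lceil r^t\rceil$ and $\lfloor K+1-r^t\rfloor$, for $r^t\le K$;
- the ranks $\lceil K(1+1/K)^{r^t}\rceil$ that do not exceed $N$.

**Proposition 2.1.** *The set $I_r$ is $r$-fine and has at most $5+\log(2K^3\log N)/\log r$ elements. The set $\{1,k-1,k,k+1,N\}\cap[1,N]$ is $r$-fine for $r=(K+1)\log N$.*

The choice $r=R^{1/3}$ gives (10). The second statement shows that five distances already give a ratio of at most $((K+1)\log N)^3$ on every dataset.

### 2.2. Evaluation and initialization

Define $P_L(\beta)=\min_\ell P(\beta;s^\ell)$ and $P_U(\beta)=\max_\mu P(\beta;c^\mu)$. Both are continuous and nonincreasing. We have $\beta\le\beta_L$ exactly when $P_L(\beta)\ge K$, and $\beta\le\beta_U$ exactly when $P_U(\beta)\ge K$.

Each of these functions can be evaluated exactly in $\mathcal O(|I|)$ real operations. Write $H=\log Z+W/Z$ with $W=\sum_n\beta x_ne^{-\beta x_n}$, and consider consecutive ranks $i<j$ of $I$.

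- As $\mu$ runs over $[x_i,x_j]$, only the entries of $c^\mu$ strictly between ranks $i$ and $j$ move. By (3), the entropy increases while $\mu$ is below the Gibbs mean of the other entries, and decreases afterwards. The best $\mu$ is that mean, clipped to $[x_i,x_j]$.
- As $\ell$ runs over $i,\dots,j-1$, both $Z$ and $W$ are affine in $\ell$. If $x_i=x_j$ they are constant. Otherwise $Z$ is increasing and $W=AZ+C$ for constants $A$ and $C$. Then $H=\log Z+A+C/Z$, which decreases for $Z<C$ and increases for $Z>C$. The best $\ell$ is an endpoint or an integer adjacent to the solution of $Z=C$.

Thus each gap of $I$ contributes a bounded number of candidates. After one pass of prefix and suffix sums over $I$, each candidate costs $\mathcal O(1)$.

Suppose that $k\in I$ and $x_k>0$. Then (6), with $n=N$, gives an interval $[\beta_-,\beta_+]$ that contains both $\beta_L$ and $\beta_U$. Bisection in $\log\beta$, rounded outwards, locates each of them within a factor $e^\tau$ in $\mathcal O(\log(2+\tau^{-1}\log(\beta_+/\beta_-)))$ evaluations. The spread $x_N/x_k$ enters this cost only through a double logarithm.

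The result can replace (2) in the safeguarded solver of Vladymyrov & Carreira-Perpiñán (2013). If the computed bracket has ratio $R$, even plain bisection finds $\log\beta^*$ to a tolerance $\mathtt{tol}<\log R$ with $\lceil\log_2(\log R/\mathtt{tol})\rceil$ evaluations of the full entropy, on any dataset.

## 3. Worst-case evaluation

Could a better method read fewer distances, perhaps by letting earlier values decide which rank to read next? Consider deterministic procedures that read distances one at a time and, for every profile, return an interval $[\beta',\beta'']$ containing $\beta^*$ with $\beta''\le R\beta'$. The interval $[\infty,\infty]$ is allowed. Let $Q(N,K,R)$ be the least worst-case number of distances that such a procedure reads. We always count $d_1$ and $d_N$ as read, which changes $Q$ by at most 2.

**Theorem 3.1 (number of distances).** *Let $2\le K<N$ and $R>1$.*

*(a) If $\log R\ge(K\log N)^{-1/12}$, then, with absolute constants,*

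$$Q(N,K,R)=\Theta\left(1+\frac{\log(K\log N)}{\log R}\right).$$

*(b) For fixed $K$ and $R$, as $N\to\infty$,*

$$Q(N,K,R)=\frac{\log\log N}{\log R}+\mathcal O_{K,R}(1).$$

*In both parts, ranks fixed in advance attain the upper bound.*

A bracket of constant ratio therefore takes on the order of $\log K+\log\log N$ distances. The two terms have different causes. When about $K$ neighbors are well separated from the rest, $\beta^*$ is governed by the variance of their squared distances, which can be spread over $\log K$ scales of rank. When the squared distances grow like $\log n$, an unread run of ranks can hide a cluster large enough to determine $\beta^*$ by itself.

## 4. Discussion

Several ingredients have precedents.

- Steps and plateaus are also the extremal shapes for the variance of data known only up to non-nested intervals (see Xiang et al., 2007). Theorem 1.2 applies this kind of coordinatewise argument to the entropy of a Gibbs distribution.
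- For $I=\{1,N\}$, the lower end of (7) is an integer refinement of the bound of Cicalese et al. (2018) on entropy in terms of the ratio of the largest to the smallest probability. We do not regard that special case as new.
- Geometrically spaced ranks are a standard way to approximate the sum of a sorted list. Fu (2011) proves a logarithmic lower bound for that problem, and the $\log K$ term of Theorem 3.1 adapts the idea.
- Identity (4) is elementary. It shows that $1/\beta^*$ has the form of an S-estimator of scale (Rousseeuw & Yohai, 1984) for the squared distances, with the asymmetric loss $\rho$.

The difficulty in Theorem 1.3 is that $\beta^*$ is defined implicitly and is not monotone in the individual distances. A small error in the entropy can also cause a large error in $\beta^*$ where the entropy is flat. The proof avoids estimating the entropy. It compares, in relative terms, the deficit $\sum\rho(v_n)$ below rank $K$ with the surplus $\sum\varphi(v_n)$ above it.

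We have not determined the order of $Q$ when $K<2$ or $\log R<(K\log N)^{-1/12}$, although (10) still applies there. Our costs exclude building the sorted neighbor list and forming the affinities. The guarantees are for the worst case, and we report no timings.

## 5. Conclusion

For any set of known distances that includes the smallest and the largest, the extreme values of the entropic precision come from two explicit families of profiles. Ranks spaced geometrically near $1$ and $K$, and doubly exponentially beyond, make the resulting bracket narrow on every dataset. For $K\ge2$ and a fixed ratio, on the order of $\log K+\log\log N$ distances are necessary and sufficient.

---

# Supplementary material

## A. Proof of Lemma 1.1

For every $\mu$,

$$\sum_n\varphi(\beta(x_n-\mu))=Ze^{\beta\mu}\big(1+\beta(\bar x-\mu)\big)=P(\beta;x)\,\varphi\big(\beta(\bar x-\mu)\big).$$

This proves (4) and the first part of (5).

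At the root, $Ze^{\beta\bar x}=K$, so $p_n=e^{-v_n}/K$. The $p_n$ are positive, nonincreasing and not all equal, so $np_n<1$. This is the second part of (5). Since $v_n\le\beta x_n$, the lower bound in (6) follows.

For $n\ge k$ we have $v_n\ge v_k>0$, so $K\le k-1+N\varphi(v_k)$. Using $\varphi(u)\le2e^{-u/2}$ for $u\ge0$, we get $v_k\le2\log(2N/\theta)$. Also $\beta\bar x=-v_1<\log K$. Hence $\beta x_k=v_k+\beta\bar x\le3\log(2N/\theta)$. ∎

## B. Proof of Theorem 1.2

*Upper bound.* If $\beta^*(x)=\infty$, then $c^0=a\le x$ has at least as many zeros as $x$, so $\beta_U=\infty$. Otherwise let $\beta=\beta^*(x)$ and $\mu=\bar x$. The number $c^\mu_n$ is the point of $[a_n,b_n]$ closest to $\mu$, so it lies between $\mu$ and $x_n$. By (4) and the unimodality of $\varphi$,

$$P(\beta;c^\mu)\ge\sum_n\varphi(\beta(c_n^\mu-\mu))\ge\sum_n\varphi(\beta(x_n-\mu))=K.$$

Hence $\beta\le\beta^*(c^\mu)\le\beta_U$.

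*Lower bound.* Fix $\beta>0$. Let $y$ minimize $P(\beta;\cdot)$ over the box $\prod_n[a_n,b_n]$, with no ordering constraint, and let $\bar y$ be its Gibbs mean.

We have $y_n-\bar y=(1-p_n)(y_n-m_n)$, where $m_n$ is the Gibbs mean of the other coordinates and does not depend on $y_n$. By (3), the entropy is strictly increasing in $y_n$ up to $m_n$ and strictly decreasing beyond it. Consequently, each coordinate with $a_n<b_n$ is either *low*, meaning $y_n=a_n<\bar y$, or *high*, meaning $y_n=b_n>\bar y$.

Suppose that $n$ is high, $n'$ is low and $n<n'$. Then $a_{n'}<\bar y<b_n$, so $n$ and $n'$ lie between the same two consecutive ranks of $I$. Exchanging these coordinates keeps $y$ in the box and leaves $P$ unchanged. After finitely many exchanges all low coordinates precede all high ones, and $y$ is a step. Therefore

$$P(\beta;x)\ge\min_\ell P(\beta;s^\ell).$$

The right side is at least $K$ for every finite $\beta\le\beta_L$, so $\beta^*(x)\ge\beta_L$.

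*Optimality.* Every step and every plateau is a consistent profile. A valid bracket must contain all their roots. ∎

## C. Proof of Theorem 1.3

Given Proposition 2.1, it suffices to show that $\beta^*(y)\ge\beta^*(x)/r^3$ whenever two profiles $x$ and $y$ agree on an $r$-fine set $I$. If $x_k=0$, both roots are infinite. Assume $x_k>0$, and put $\beta=\beta^*(x)$ and $\mu=\bar x$. For $s\in(0,N]$ define the nondecreasing step functions

$$v(s)=\beta(x_{\lceil s\rceil}-\mu),\qquad w(s)=\beta(y_{\lceil s\rceil}-\mu).$$

They agree at the ranks of $I$. By (5), $v(s)>\log(s/K)$, and in particular $v_*:=v(K)=w(K)>0$. The first part of (5) becomes

$$\int_K^N\varphi(v)\,ds=\int_0^K\rho(v)\,ds.\tag{11}$$

Let $\lambda=r^{-3}$. We will prove that

$$\int_K^N\varphi(\lambda w)\,ds\ge\int_0^K\rho(\lambda w)\,ds.\tag{12}$$

This says that $\sum_n\varphi(\lambda\beta(y_n-\mu))\ge K$. By (4) it implies $P(\lambda\beta;y)\ge K$, as required.

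**Step 1: two scalar facts.** First, the ratio $\rho(\lambda u)/\rho(u)$, extended continuously to $u=0$, is nondecreasing on $\mathbb R$. Indeed,

$$E(u):=\frac{u\rho'(u)}{\rho(u)}=\frac{u^2}{e^u-1-u}=\Big(\int_0^1(1-t)e^{ut}\,dt\Big)^{-1}$$

is decreasing, and $\log(\rho(u)/\rho(\lambda u))=\int_\lambda^1E(tu)\,dt/t$.

Second, for $u>0$ the function $\omega=\rho/\varphi$ satisfies

$$\frac{u\omega'(u)}{\omega(u)}=\frac{u^2e^u}{(e^u-1-u)(1+u)}\ge\frac32.\tag{13}$$

To see this, compare the coefficients of $u^n/n!$ in the numerator and the denominator. They are $2$ and $1$ for $n=2$, and $n(n-1)$ and $n+1$ for $n\ge3$. In each case the ratio is at least $3/2$.

Integrating (13) gives $\omega(u/r)\ge r^3\omega(u/r^3)$. Since $\rho(u)\ge\rho(u/r)$ and $1+u\le r(1+u/r)$,

$$\frac{e^{u/r}\rho(u)}{1+u}\ge\frac{\omega(u/r)}{r}\ge r^2\omega(\lambda u).$$

Multiplying by $\varphi(u)\varphi(\lambda u)/(r\rho(u))$, we obtain

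$$\frac1r\,\varphi(\lambda u)\,e^{-(1-1/r)u}\ \ge\ r\,\frac{\rho(\lambda u)}{\rho(u)}\,\varphi(u),\qquad u>0.\tag{14}$$

**Step 2: ranks below $K$.** Fix a level $z>0$. Suppose that the set $\{s\le K:w(s)\le-z\}$ is nonempty. Since $w(K)>0$, it equals $(0,m]$ for an integer $1\le m<k$. Choose consecutive ranks of $I$ with $i\le m<j\le k$. Then $v(i)=w(i)\le-z$, so $v\le-z$ on $(0,i]$. By (8), $m\le j-1\le ri$.

Similarly, suppose that $\{s\le K:w(s)\ge z\}$ is nonempty. Since $w(1)<0$, it equals $(m,K]$ for an integer $1\le m<k$. With $i\le m<j\le k$ as before, $v(j)=w(j)\ge z$, so $v\ge z$ on $(j-1,K]$. By (8), $K-m\le K-i\le r(K-j+1)$.

Thus each of these level sets of $w$ has at most $r$ times the length of the corresponding level set of $v$. The function $u\mapsto\rho(\lambda u)$ vanishes at $0$, decreases on the negative axis and increases on the positive axis. Integrating over the levels gives

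$$\int_0^K\rho(\lambda w)\le r\int_0^K\rho(\lambda v)\le r\eta\int_0^K\rho(v),\qquad\eta:=\frac{\rho(\lambda v_*)}{\rho(v_*)}.\tag{15}$$

The last inequality uses $v\le v_*$ on $(0,K]$ and the first fact of Step 1.

**Step 3: ranks above $K$.** We prove a slightly more general estimate, which is used again in Section E. Let $K\le S<N$, and let $I$ contain $1$, $k$, $\lceil S\rceil$ and $N$. Assume that

$$j-1\le S(i/S)^r\quad\text{for all consecutive ranks }i<j\text{ of }I\text{ with }i\ge S.\tag{16}$$

For $s>S$ put $s'=S(s/S)^r\ge s$. We claim that $w(s)\le v(s')$ whenever $s'\le N$. If $\lceil s\rceil\in I$, then $w(s)=v(s)\le v(s')$. Otherwise $i<\lceil s\rceil<j$ for consecutive ranks with $i\ge S$. Then $s>i$, so $s'>j-1$ by (16), and $v(s')\ge v(j)=w(j)\ge w(s)$.

Since $w\ge v_*>0$ on $(S,N]$, the integrand $\varphi(\lambda w(s))$ is positive there, and it is at least $\varphi(\lambda v(s'))$ when $s'\le N$. Discard the part with $s'>N$ and change variables, using $ds=r^{-1}(s'/S)^{1/r-1}ds'$. As $s'\le Ke^{v(s')}$, we obtain, for any $\lambda>0$,

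$$\int_S^N\varphi(\lambda w)\ \ge\ \frac1r\Big(\frac SK\Big)^{1-1/r}\int_S^N\varphi(\lambda v)\,e^{-(1-1/r)v}.\tag{17}$$

**Step 4: conclusion.** Take $S=K$, so that (16) is (9), and $\lambda=r^{-3}$. On $(K,N]$ we have $v\ge v_*$, hence $\rho(\lambda v)/\rho(v)\ge\eta$. Applying (17), (14), (11) and (15) in that order,

$$\int_K^N\varphi(\lambda w)\ \ge\ r\eta\int_K^N\varphi(v)\ =\ r\eta\int_0^K\rho(v)\ \ge\ \int_0^K\rho(\lambda w).$$

This is (12). ∎

## D. Proof of Proposition 2.1

Let $i<j$ be consecutive in $I_r$.

Suppose that $j\le k$, and take the largest $t$ with $r^t\le i$. Either $\lceil r^{t+1}\rceil$ is a rank of $I_r$ above $i$, or $r^{t+1}>K$. In both cases $j-1<r^{t+1}\le ri$.

The second condition in (8) is trivial for $j=k$, because then $i=k-1$. For $j<k$, take the largest $t$ with $r^t\le K+1-j$. Either $\lfloor K+1-r^{t+1}\rfloor$ is a rank of $I_r$ below $j$, or $r^{t+1}>K$. In both cases $K-i<r^{t+1}\le r(K+1-j)$.

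If $i=k$, then $j=k+1$, which is the first member of the last family. If $i>k$, take the largest $t$ with $K(1+1/K)^{r^t}\le i$. Then

$$j-1<K(1+1/K)^{r^{t+1}}\le K(i/K)^r.$$

So $I_r$ is $r$-fine.

The two families with $r^t\le K$ add at most $1+2\log_rK$ ranks, because $\lfloor K\rfloor\in\{k-1,k\}$. Since $\log(1+1/K)\ge1/(K+1)$, the last family has at most $1+\log_r((K+1)\log N)$ members. Adding the three listed ranks and using $K+1\le2K$ gives the count.

For the five-element set, the case $N=2$ is trivial. For $N\ge3$, only the pairs $(1,k-1)$ and $(k+1,N)$ need checking. The first satisfies (8) because $r\ge K$. The second satisfies (9) because $r\log((k+1)/K)\ge r/(K+1)=\log N$. ∎

## E. Proof of Theorem 3.1

Write $\Gamma=K\log N$, which exceeds $2$. The upper bound in (a) follows from (10).

### E.1. Upper bound in (b)

Let $S=\lceil KR^{2R/(R-1)}\rceil$, and suppose that $N>S$. Let $I$ consist of $1,\dots,S$, of $N$, and of the ranks $\lceil S(1+1/S)^{R^t}\rceil\le N$. The argument of Section D, with $S$ in place of $K$, shows that (16) holds with $r=R$ and that

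$$|I|\le S+2+\log_R((S+1)\log N)=\log_R\log N+\mathcal O_{K,R}(1).$$

Let $x$ and $y$ agree on $I$, with $x_k>0$. Define $v$ and $w$ as in Section C, and take $\lambda=1/R$. On $(0,S]$ we have $w=v$, so $\varphi(\lambda w)\ge\varphi(v)$. For $u\ge0$,

$$\varphi(\lambda u)e^{-(1-\lambda)u}=(1+\lambda u)e^{-u}\ge\lambda\varphi(u).$$

Hence (17) and the choice of $S$ give

$$\int_S^N\varphi(\lambda w)\ge R^{-2}(S/K)^{1-1/R}\int_S^N\varphi(v)\ge\int_S^N\varphi(v).$$

Thus $\int_0^N\varphi(\lambda w)\ge K$, and $\beta^*(y)\ge\beta^*(x)/R$. The bracket (7) therefore has ratio at most $R$.

### E.2. Lower bounds

Run a procedure on a profile $x$, and let $I\supseteq\{1,N\}$ be the set of ranks that it reads, with $q=|I|$. On any profile $y$ that agrees with $x$ on $I$, the procedure returns the same interval. Hence

$$\beta^*(x)/R\le\beta^*(y)\le R\,\beta^*(x).\tag{18}$$

We apply this to two choices of $x$. Below, $C$ and the constants in $\mathcal O(\cdot)$ are absolute unless marked otherwise.

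**A slowly growing profile.** Put $L_n=1+\log n$. Let $x_1=0$ and

$$x_n=\log n+3\log L_n+C_0\qquad(n\ge2).$$

At $\beta=1$,

$$H\le(Z-1)+\sum_nx_ne^{-x_n}=\sum_{n\ge2}\varphi(x_n)\le e^{-C_0}\sum_{n=2}^\infty\frac{C_0+4L_n}{nL_n^3}.$$

Fix an absolute constant $C_0>0$ for which the right side is at most $\log2$. Since $K\ge2$, we get $\beta^*(x)\le1$.

For consecutive ranks $i<j$ of $I$, form $y$ by replacing $x_n$ with $x_i$ for $i\le n<j$. By (18), $\beta^*(y)\le R$. Using (4) with $\mu=0$,

$$K\ge P(R;y)\ge(j-i)e^{-Rx_i}.$$

Since $i\le e^{x_i}$, this gives $j\le2Ke^{Rx_i}$. Therefore

$$L_j\le R\,h(L_i),\qquad h(u):=u+3\log u+C_0+\log2K.\tag{19}$$

To prove (b), set $u_0=1$ and $u_{t+1}=Rh(u_t)$. As $h$ is increasing, (19) gives $L_N\le u_{q-1}$. Since $u_t\ge R^t$, we have $h(u_t)/u_t\le1+\mathcal O_K(R^{-t/2})$. The product of these factors converges, so $u_t=\mathcal O_{K,R}(R^t)$. Thus $q\ge\log_R\log N-\mathcal O_{K,R}(1)$, which completes (b).

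For (a), suppose that $K\le\log N$, and put $U_i=\max(L_i,\sqrt{L_N})$. By (19), consecutive ranks satisfy

$$U_j\le R\,h(U_i)\le R\,U_i\big(1+CL_N^{-1/3}\big).$$

We pass from $U_1=\sqrt{L_N}$ to $U_N=L_N$ in $q-1$ such steps. As $\Gamma\le L_N^2$, it follows that

$$\log R\ge\frac{\log L_N}{2q}-CL_N^{-1/3}\ge\frac{\log\Gamma}{4q}-C\,\Gamma^{-1/6}.\tag{20}$$

**A nearly flat profile.** We show that, for all $2\le K<N$, there is a profile on which

$$\log R\ge\frac{\log K}{24q}-CK^{-1/6}.\tag{21}$$

By increasing $C$ we may assume that $K$ is larger than any given absolute constant. Put

$$M=\lfloor K\rfloor+1\le N,\qquad\delta=M-K\in(0,1],\qquad n_0=\lceil K^{1/3}\rceil,\qquad n_1=n_0^2<M.$$

First consider only $M$ neighbors. Call a nonincreasing vector $z\in\mathbb R^M$ *admissible* if $z_n=n_0^{-1/2}$ for $n\le n_0$ and $z_n=0$ for $n\ge n_1$. It defines the profile $(z_1-z_n)_n$, and $V(z):=\sum_nz_n^2\ge1$.

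For $0<\beta\le2$, let $u_n=-\beta z_n$, $\tilde Z=\sum_ne^{-u_n}\ge M$ and $\bar u=\sum_nu_ne^{-u_n}/\tilde Z\le0$. The perplexity is invariant under shifts, so $P=\tilde Ze^{\bar u}$, while $\sum_n\varphi(u_n)=\tilde Z(1+\bar u)$. At most $n_1$ of the $u_n$ are nonzero, and all are $\mathcal O(K^{-1/6})$. By the Cauchy–Schwarz inequality,

$$0\le P-\sum_n\varphi(u_n)\le\frac{\tilde Z\bar u^2}{2}\le C\,\frac{n_1}{M}\,\beta^2V(z).$$

Also $n_1/M=\mathcal O(K^{-1/3})$ and $\rho(u_n)=(1+\mathcal O(K^{-1/6}))u_n^2/2$. Therefore

$$M-P=\big(1+\mathcal O(K^{-1/6})\big)\,\beta^2V(z)/2.$$

At $\beta=2$ this exceeds $\delta$. So the root lies in $(0,2)$ and, uniformly over admissible $z$,

$$\beta^*=\big(1+\mathcal O(K^{-1/6})\big)\sqrt{2\delta/V(z)}.\tag{22}$$

Now choose the admissible $z$ with $z_n=n^{-1/2}$ for $n_0\le n<n_1$. For any $J\subseteq\{n_0,\dots,n_1\}$ containing both endpoints, define $z^J$ by replacing $z_n$ with $z_i$ whenever $i\le n<j$ for consecutive elements $i<j$ of $J$. Each $z^J$ is admissible.

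Extend all these profiles to length $N$ by appending $N-M$ entries equal to a large number $T$. As $T\to\infty$, the perplexities converge for each $\beta>0$ to those of the short profiles. By strict monotonicity, the roots converge too. There are finitely many sets $J$, so a single $T$ makes (22) valid for all the extended profiles.

Run the procedure on the extended profile $x$ of $z$, and take $J=(I\cap[n_0,n_1])\cup\{n_0,n_1\}$. The extended profile $y$ of $z^J$ agrees with $x$ on $I$. The set $J$ has $q'\le q$ consecutive pairs. Let $\Lambda=\log(n_1/n_0)=\log n_0\ge1$. Then $V(z)\le1+\Lambda$. By the inequality of arithmetic and geometric means, and since $e^t-1\ge te^{t/2}$ for $t\ge0$,

$$V(z^J)=1-\frac1{n_0}+\sum_{(i,j)}\Big(\frac ji-1\Big)\ \ge\ 1-\frac1{n_0}+q'\big(e^{\Lambda/q'}-1\big)\ \ge\ 1-\frac1{n_0}+\Lambda e^{\Lambda/(2q)}.$$

Using $\Lambda\ge1$, we obtain

$$\frac{V(z^J)}{V(z)}\ge\Big(1-\frac1{n_0}\Big)\frac{1+e^{\Lambda/(2q)}}2\ge\Big(1-\frac1{n_0}\Big)e^{\Lambda/(4q)}.$$

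By (18) and (22), $\log R\ge\Lambda/(8q)-CK^{-1/6}$. Since $\Lambda\ge\frac13\log K$, this proves (21).

**Conclusion of (a).** If $K\le\log N$, use (20). Otherwise $\Gamma\le K^2$, and we use (21). In either case there is a profile on which the number $q$ of distances read satisfies

$$\log R\ge\frac{\log\Gamma}{48q}-C\,\Gamma^{-1/12}.$$

When $\log R\ge\Gamma^{-1/12}$, this gives

$$q\ge\frac{\log\Gamma}{48(1+C)\log R}.$$

Together with $q\ge2$, this is the lower bound in (a). ∎
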